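# Optimal Rates of Splitting Algorithms for Structured Monotone Inclusions: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the order of the best possible convergence rate of splitting algorithms for monotone inclusions built from sums, parallel sums and linear compositions. Each operator is accessed through its resolvent or by evaluation. It may be strongly monotone, cocoercive, Lipschitzian, the inverse of a Lipschitzian operator, or a subdifferential. For every connected nondegenerate structure and every sufficiently large bound on the moduli, four propagation rules identify the variables that are always uniquely determined. The dimension-free minimax error of such a variable after $N$ oracle calls is exponentially small, of order $1/N$, or of order $1/\sqrt N$, and an explicit test decides which. One primal-dual scheme attains all three rates, and the lower bounds hold for all randomized algorithms. In particular, a strongly convex data term does not suffice to accelerate black-box methods for problems regularized by an infimal convolution.

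**Keywords:** primal-dual algorithm; monotone inclusion; parallel sum; acceleration; oracle complexity

## 1. Introduction

Primal-dual splitting algorithms solve a monotone inclusion by activating its operators one at a time. They now cover elaborate combinations of sums, linear compositions and parallel sums [1–6]. The following model was introduced by Boţ and Hendrich [4], extending that of Becker and Combettes [3]. We absorb its constant shifts into $A$ and $B_i$.

**Problem 1.** *Let $A,B_i,D_i$ be maximally monotone, let $C$ be cocoercive, and let $L_i,K_i,M_i$ be bounded linear operators between real Hilbert spaces. Find $x$ such that*

$$0\in Ax+\sum_{i=1}^m L_i^*\big((K_i^*B_iK_i)\,\square\,(M_i^*D_iM_i)\big)L_ix+Cx. \tag{1}$$

Chen, Luo, Tang and Dong [5] sought faster methods for (1). They enlarged the parameter range of a forward–backward algorithm and proposed a forward–backward–half-forward algorithm. They tested both on image denoising with an infimal convolution, where $C$ is also strongly monotone. Without the parallel sums, this property improves the error in $x$ from $O(N^{-1/2})$ to $O(N^{-1})$ [7–9]. This raises the question of whether (1) can be accelerated too and, more generally, which structures can.

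We study this question for the following problem, a version of Minty's monotone networks [10] (see also [11]). It contains Problem 1 and all deeper nestings of the same operations.

**Problem 2.** *Let $E$ be a finite set, partitioned into singletons $\{e\}$ and ordered pairs $b=(e,f)$, and let $V$ be a subspace of $\mathbb R^E$. Given maximally monotone operators $A_e$ and bounded linear operators $L_b$, find vectors $(x_e)_{e\in E}$ satisfying the linear relations of $V$ and vectors $(u_e)_{e\in E}$ satisfying those of $V^\perp$, such that*

$$u_e\in A_ex_e\ \text{ for each singleton},\qquad x_f=L_bx_e,\quad u_e=-L_b^*u_f\ \text{ for each pair}. \tag{2}$$

Earlier work on rates treats particular structures or gives sufficient conditions. Accelerated methods appear in [7–9,12–15], conditions for linear convergence in [16,17], and lower bounds for linear equations, finite sums and bilinear saddle point problems in [16,18–20]. The closest work is that of Valkonen and Pock [21]. They asked whether strong convexity on a subspace yields an accelerated rate on that subspace, and obtained a mixed bound $O(N^{-2})+O(N^{-1})$ for the squared error.

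In this paper, we classify all connected nondegenerate structures of the form (2), with any assignment of five standard properties to the operators. We call a variable *visible* if it can be reached from a strong monotonicity or cocoercivity assumption by four propagation rules, and *hidden* otherwise. An operator is *slow* if, roughly, all its arguments are hidden. For a sufficiently large bound on the moduli, Theorem 1 shows that the optimal dimension-free error in each visible variable is

- exponentially small, if no variable is hidden;
- of order $N^{-1}$, if some variable is hidden but no operator is slow;
- of order $N^{-1/2}$, if some operator is slow.

We know of no earlier classification of this kind. It shows that Problem 1 with strongly monotone $C$ has optimal rate $N^{-1/2}$, which answers the question of [21] negatively in the oracle model. It also identifies exactly which further assumptions restore acceleration.

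Section 2 fixes the model. Section 3 proves the classification and applies it to Problem 1. Section 4 discusses the denoising models of [5], and Section 5 concludes.

## 2. Preliminaries

All Hilbert spaces are real, and we use the notation of [22]. In particular, $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ and $A\square B=(A^{-1}+B^{-1})^{-1}$. If $h$ is convex with $\kappa$-Lipschitzian gradient, then [22, Theorem 18.15]

$$\frac1{2\kappa}\|\nabla h(y)-\nabla h(x)\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac\kappa2\|y-x\|^2. \tag{3}$$

The elements of $E$ are called *ports*. Each port has two *variables*, $x_e$ and $u_e$. The singletons of the partition are *monotone blocks*, and the pairs are *linear blocks*. The *inputs* of a linear block $(e,f)$ are $x_e$ and $u_f$, with respective *outputs* $x_f$ and $u_e$.

**Definition 1.** *Let $\kappa\ge1$. A monotone block may carry the following labels, where $(\delta x,\delta u)$ ranges over differences of points of $\operatorname{gra}A_e$:*

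- *(sm)* $\|\delta x\|^2\le\kappa\langle\delta x,\delta u\rangle$;
- *(co)* $\|\delta u\|^2\le\kappa\langle\delta x,\delta u\rangle$;
- *(lip)* $\|\delta u\|\le\kappa\|\delta x\|$;
- *(ilip)* $\|\delta x\|\le\kappa\|\delta u\|$;
- *(sub) $A_e$ is the subdifferential of a proper lower semicontinuous convex function.*

*The labels are closed under the valid implications (co) $\Rightarrow$ (lip), (sm) $\Rightarrow$ (ilip), (sub) and (lip) $\Rightarrow$ (co), and (sub) and (ilip) $\Rightarrow$ (sm).*

*Each monotone block also has one mode of access. If it is implicit, its oracles are $J_{\gamma A_e}$ for all $\gamma>0$. If it is explicit, its oracle is either $A_e$, with input $x_e$ and label (lip), or $A_e^{-1}$, with input $u_e$ and label (ilip). The other variable is its output. The oracles of a linear block are $L_b$ and $L_b^*$.*

*A structure consists of $E$, $V$, the blocks, the labels and the modes of access.*

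Put $\mathcal W=V\times V^\perp$. A set $F\subseteq E$ is a *separator* if the coordinate projection onto $\mathbb R^F$ maps $V$ into itself. The minimal nonempty separators partition $E$, and we call them *components*.

An *instance with constant $\kappa$* consists of Hilbert spaces $\mathcal H_e$, equal within each component, maximally monotone operators $A_e$ with the prescribed labels, and linear operators with $\|L_b\|\le\kappa$. Let $\boldsymbol{\mathcal W}$ be the space of families $\xi=(x_e,u_e)_{e\in E}$ that satisfy the relations of $\mathcal W$ on each component. We write $\xi_a$ for the value of a variable $a$, and $\|\xi\|^2=\sum_a\|\xi_a\|^2$. A *solution* is an element of $\boldsymbol{\mathcal W}$ satisfying (2). Orthogonality gives

$$\sum_{e\in E}\langle x_e,u_e\rangle=0\qquad(\xi\in\boldsymbol{\mathcal W}). \tag{4}$$

**Definition 2.** *A structure is connected if $\varnothing$ and $E$ are the only separators that are unions of blocks. It is nondegenerate if no variable vanishes identically on $\mathcal W$.*

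The inclusion $0\in A_1x+A_2x$ corresponds to $V=\mathbb R(1,1)$. Larger expressions arise by substitution.

- Replacing an operator by a sum duplicates its coordinate in $V$.
- Replacing it by a parallel sum duplicates its coordinate in $V^\perp$.
- Replacing it by $L^*BL$ makes its port the first port of a linear block. The second port and the port of $B$ form a new component with subspace $\mathbb R(1,1)$.

These operations preserve both properties in Definition 2, because a separator cannot split two equal nonzero coordinates.

**Definition 3.** *The visible variables form the smallest set that is closed under the following rules.*

- *(R1) If $e$ has label (sm), then $x_e$ is visible. If it has label (co), then $u_e$ is visible.*
- *(R2) A variable that equals a linear combination of visible variables on $\mathcal W$ is visible.*
- *(R3) If $e$ has label (lip) and $x_e$ is visible, so is $u_e$. If it has label (ilip) and $u_e$ is visible, so is $x_e$.*
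- *(R4) If an input of a linear block is visible, so is its output.*

*The other variables are hidden. A block is slow if it is*

- *an implicit block with both variables hidden,*
- *an explicit block without label (sub) whose input is hidden, or*
- *a linear block with both inputs hidden.*

*The structure is of type I if no variable is hidden, of type III if some block is slow, and of type II otherwise.*

The type can be computed by repeated Gaussian elimination. Since $\mathcal W$ is a direct sum over the components, the combination in (R2) can be taken within one component.

## 3. Main Results

We first show that the visible variables are the ones whose error is always well defined. Let $\mathcal W^\ell$ denote $\boldsymbol{\mathcal W}$ when all spaces are $\mathbb R^\ell$, and let $\oplus$ denote concatenation of coordinates.

By (R2), no hidden variable vanishes identically on the subspace of $\mathcal W$ where all visible variables vanish. Hence there is $(\phi,\psi)\in V\times V^\perp$ whose nonzero entries are exactly the hidden variables. We fix

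$$\zeta=(\phi,0)\oplus(0,\psi)\in\mathcal W^2. \tag{5}$$

**Lemma 1.** *A visible variable has the same value at all solutions of an instance. For large $\kappa$, there is an instance in which no hidden variable has this property.*

**Proof.** Apply (4) to the difference of two solutions. Linear blocks contribute zero and monotone blocks contribute nonnegative terms, so all these terms vanish. Rules (R1)–(R4) then show in turn that the visible differences vanish.

For the second claim, work in $\mathbb R^2$. Take $A_e=\mathrm{Id}$ if both variables are visible, $A_e=0$ if only $x_e$ is hidden, and $A_e^{-1}=0$ if only $u_e$ is hidden. If both are hidden, take the normal cone to the first axis when $e$ has label (sub), and the skew matrix sending $(\phi_e,0)$ to $(0,\psi_e)$ otherwise. Take $L_b=\operatorname{diag}(\phi_f/\phi_e,-\psi_e/\psi_f)$, with $0/0=0$. By (R1), (R3) and (R4), this is an instance for large $\kappa$. Both $0$ and $\zeta$ solve it. □

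An *algorithm* knows the structure, $\kappa$ and the spaces. It chooses its queries and its answer by arbitrary measurable rules, which may be adaptive and randomized. For a visible variable $a$, define

$$\mathcal E_N(a)=\inf\ \sup\ \big(\mathbb E\|\text{answer}-\xi^*_a\|^2\big)^{1/2}.$$

The infimum is over algorithms making at most $N$ oracle calls. The supremum is over instances with constant $\kappa$, in any dimension, that have a solution with $\|\xi^*\|\le1$.

**Theorem 1.** *For every connected nondegenerate structure there is $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there are $c,c'>0$ such that, for every visible variable $a$ and every $N\ge1$,*

$$\begin{aligned}
c\,4^{-N}&\le\mathcal E_N(a)\le c'e^{-cN}&&\text{in type I},\\
c\,N^{-1}&\le\mathcal E_N(a)\le c'N^{-1}&&\text{in type II},\\
c\,N^{-1/2}&\le\mathcal E_N(a)\le c'N^{-1/2}&&\text{in type III}.
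\end{aligned}$$

*The upper bounds hold for every structure and every $\kappa\ge1$.*

### 3.1. Accelerated Forward–Backward–Half-Forward Splitting Type Algorithm

The inner iteration combines the forward–backward–half-forward step [23,24] with Nesterov's averaging [12], in the manner of Chen, Lan and Ouyang [13]. The new ingredients are a rescaling dictated by Definition 3 and an error bound that is uniform in the scale.

**Rescaling.** We assign an exponent $\sigma_a\in\{-1,0,1\}$ to each variable. In types I and III, all exponents are $0$. In type II, they are $0$ on blocks without hidden variables, and the other blocks are treated as follows.

- A monotone block has exactly one hidden variable. Indeed, it is not slow, and an explicit block with label (sub) has a visible output. The hidden variable gets $-1$ and the visible one gets $1$.
- A linear block has exactly one visible input. This input and its output get $1$, and the other two variables get $-1$.

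We record two consequences.

- **(F1)** Every visible variable of a monotone block has $\sigma_a\ge0$. So do every visible input of a linear block and its output.
- **(F2)** In types I and II, every variable with $\sigma_a\ge0$ is visible.

Given $T\ge1$, replace $\xi_a$ by $T^{\sigma_a/2}\xi_a$. Since $\sigma_{x_e}=-\sigma_{u_e}$, this preserves the products $\langle x_e,u_e\rangle$ and the form of Problem 2. A resolvent of a rescaled implicit block costs one oracle call.

Let $E_0$ be the set of explicit blocks with label (sub) and hidden input. Their rescaled oracles are $\kappa T$-Lipschitzian gradients. The other explicit blocks and the linear blocks are unchanged.

**Reformulation.** We work in the rescaled variables. At each port, let $z_e$ be the input ($z_e=x_e$ for implicit blocks) and let $w_e$ be the other variable. Then (2) reads

$$w\in\boldsymbol Az+\boldsymbol Bz+\nabla h(z).$$

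Here $\boldsymbol A$ collects the implicit blocks, $\nabla h$ the blocks in $E_0$, and $\boldsymbol B$ the rest, each extended by zero. The operator $\boldsymbol B$ is monotone and $\kappa$-Lipschitzian. Define

$$\boldsymbol Kw=\{-z:(z,w)\in\boldsymbol{\mathcal W}\},\qquad \boldsymbol M(z,w)=\boldsymbol Az\times\boldsymbol Kw,$$

$$\boldsymbol S(z,w)=(\boldsymbol Bz-w,z),\qquad H(z,w)=h(z).$$

By (4), $\boldsymbol K$ is monotone and $(z,w)\mapsto w-\gamma z$ is injective on $\mathcal W$ for $\gamma>0$. Since $\dim\mathcal W=|E|$, this map is onto $\mathbb R^E$. Thus $\boldsymbol K$ is maximally monotone, and its resolvent is given by a known scalar matrix.

The operator $\boldsymbol S$ is monotone and $2\kappa$-Lipschitzian. The solutions are the zeros of $\boldsymbol M+\boldsymbol S+\nabla H$.

**Algorithm 1 (one stage).** Given a starting point $\xi_0$, a scale $T\ge1$ and an even integer $n\ge T$, pass to the rescaled variables. Put $\bar y_0=\xi_0$, $\gamma_k=k/(8\kappa n)$ and $\theta_k=2/(k+1)$, and set

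$$(k=1,\dots,n)\quad\left\lfloor\begin{array}{l}
g_k=(1-\theta_k)\bar y_{k-1}+\theta_k\xi_{k-1}\\
y_k=(z_k,w_k)=J_{\gamma_k\boldsymbol M}\big(\xi_{k-1}-\gamma_k(\boldsymbol S\xi_{k-1}+\nabla H(g_k))\big)\\
\xi_k=y_k+\gamma_k(\boldsymbol S\xi_{k-1}-\boldsymbol Sy_k)\\
\bar y_k=(1-\theta_k)\bar y_{k-1}+\theta_ky_k\\
r_k=(r_k',r_k'')=(\xi_{k-1}-\xi_k)/\gamma_k\\
q_k=(z_k-r_k'',w_k).
\end{array}\right. \tag{6}$$

Return $\bar q=\frac2n\sum_{k>n/2}q_k$ in the original variables.

Each iteration uses at most $2|E|$ oracle calls. Fix a solution $\xi^*$ and put, in the original variables,

$$\operatorname{err}(\xi)^2=\sum_{a\text{ visible}}\|\xi_a-\xi_a^*\|^2.$$

**Lemma 2.** *There is $c_1$, depending only on the structure and $\kappa$, such that, in the original variables,*

$$\operatorname{err}(\bar q)^2\le\frac{c_1}{n}\sum_aT^{\sigma_a}\|(\xi_0-\xi^*)_a\|^2. \tag{7}$$

**Proof.** *Step 1: an energy estimate in the rescaled variables.* By (6),

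$$r_k\in\boldsymbol My_k+\boldsymbol Sy_k+\nabla H(g_k).$$

Hence $q_k\in\boldsymbol{\mathcal W}$, and $p_k:=(z_k,w_k+r_k')$ satisfies (2) on all blocks outside $E_0$. On $E_0$, the outputs of $p_k$ are the gradients at $g_k$. Moreover, $\|p_k-q_k\|=\|r_k\|$.

Let $\alpha_k$ be the sum, over the monotone blocks outside $E_0$, of the nonnegative products $\langle\delta x_e,\delta u_e\rangle$ formed from $p_k-\xi^*$. Put

$$F=H-H(\xi^*)-\langle\nabla H(\xi^*),\cdot-\xi^*\rangle\ge0,$$

$$\beta_k=H(\xi^*)-H(g_k)-\langle\nabla H(g_k),\xi^*-g_k\rangle\ge0.$$

Applying (4) to $q_k-\xi^*$ gives $\langle r_k'',w_k-w^*\rangle=\langle z_k-z^*,w_k-w^*\rangle$. Therefore

$$\langle r_k,y_k-\xi^*\rangle=\langle z_k-z^*,w_k+r_k'-w^*\rangle=\alpha_k+\langle\nabla F(g_k),y_k-\xi^*\rangle. \tag{8}$$

Let $\Delta_k=\|y_k-\xi_{k-1}\|$. Then $\|\xi_k-y_k\|\le\Delta_k/4$, and so

$$\begin{aligned}2\gamma_k\langle r_k,y_k-\xi^*\rangle&=\|\xi_{k-1}-\xi^*\|^2-\|\xi_k-\xi^*\|^2-\Delta_k^2+\|\xi_k-y_k\|^2\\&\le\|\xi_{k-1}-\xi^*\|^2-\|\xi_k-\xi^*\|^2-\tfrac{15}{16}\Delta_k^2.\end{aligned} \tag{9}$$

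Put $\Gamma_k=\gamma_1+\dots+\gamma_k$. Then $\theta_k\Gamma_k=\gamma_k$ and $\kappa T\Gamma_k\theta_k^2\le1/4$. Since $\bar y_k-g_k=\theta_k(y_k-\xi_{k-1})$, the upper bound in (3) and the convexity of $F$ yield

$$\Gamma_kF(\bar y_k)\le\Gamma_{k-1}F(\bar y_{k-1})-\gamma_k\beta_k+\gamma_k\langle\nabla F(g_k),y_k-\xi^*\rangle+\tfrac18\Delta_k^2. \tag{10}$$

Let $\Phi_k=\frac12\|\xi_k-\xi^*\|^2+\Gamma_kF(\bar y_k)$. Combining (8)–(10) with $\gamma_k\|r_k\|\le\frac54\Delta_k$, we obtain

$$\gamma_k(\alpha_k+\beta_k)+\tfrac15\gamma_k^2\|r_k\|^2\le\Phi_{k-1}-\Phi_k.$$

Put $\omega_k=(\alpha_k+\beta_k+\|r_k\|^2)^{1/2}$. Since $\gamma_k\ge1/(16\kappa)$ for $k>n/2$, summation gives

$$\sum_{k>n/2}\omega_k^2\le640\kappa^2\|\xi_0-\xi^*\|^2. \tag{11}$$

*Step 2: propagation in the original variables.* We keep the numbers $\omega_k$ from Step 1. The rescaling does not change $\alpha_k$ or $\beta_k$, and

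$$\|(p_k-q_k)_a\|\le\omega_k\quad\text{whenever }\sigma_a\ge0. \tag{12}$$

We claim that $\|(q_k-\xi^*)_a\|\le c_a\omega_k$ for every visible $a$, where $c_a$ depends only on the structure and $\kappa$. We argue by induction along the rules.

Suppose $a$ is obtained by (R1). Then $\|(p_k-\xi^*)_a\|^2\le2\kappa(\alpha_k+\beta_k)$. Outside $E_0$ this follows from the label. On $E_0$, the variable $a$ is the output, and the bound follows from (3). Now apply (F1) and (12).

If $a$ is obtained by (R2), the claim follows from $q_k-\xi^*\in\boldsymbol{\mathcal W}$.

Suppose $a$ is obtained from $a'$ by (R3) or (R4). The block is not in $E_0$, because blocks in $E_0$ have a hidden variable. Hence $\|(p_k-\xi^*)_a\|\le\kappa\|(p_k-\xi^*)_{a'}\|$. By (F1), inequality (12) applies to both $a$ and $a'$, so we may take $c_a=1+\kappa(c_{a'}+1)$.

The claim, (11) and the convexity of $\operatorname{err}^2$ give (7). □

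**Theorem 2.** *Fix a structure and $\kappa\ge1$. On every instance with a solution $\xi^*$, stages of Algorithm 1 using at most $N$ oracle calls in total produce a point whose error is at most $c'\|\xi^*\|$ times $e^{-cN}$, $N^{-1}$ or $N^{-1/2}$ in type I, II or III, respectively. The constants $c,c'>0$ depend only on the structure and $\kappa$.*

**Proof.** Let $R=\|\xi^*\|$. In type III, run one stage from $0$ with $T=1$ and apply (7).

In the other types, fix an even integer $\nu\ge8c_1$ and run stages $s=0,1,\dots$. Stage $0$ starts at $0$. Each later stage starts at the previous output, with the variables having $\sigma_a=-1$ reset to zero. Let $e_s$ be the error of the output after $s$ stages, with $e_0=\operatorname{err}(0)\le R$.

In type I, take $T=1$ and $n=\nu$. Then (7) gives $e_{s+1}^2\le e_s^2/8$.

In type II, take $T=2^s$ and $n=\nu T$. By (F2) and (7),

$$e_{s+1}^2\le\frac1{8T}\Big(Te_s^2+\frac{R^2}T\Big)=\frac18\big(e_s^2+4^{-s}R^2\big).$$

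Induction gives $e_s\le2^{-s}R$, and the first $s$ stages take fewer than $\nu2^s$ iterations.

In each type, return the output of the last completed stage, or $0$ if there is none. □

### 3.2. Lower Bounds

In this subsection, the structure is connected and nondegenerate and has a visible variable. In particular, it has a monotone block. The constants implied by $\lesssim$ and $\asymp$ depend only on the structure.

Hard instances in the form of chains go back to Nemirovsky [18], and interleaved decompositions were used against proximal oracles in [19]. Our task is to fit a chain into an arbitrary structure while respecting all labels. For this we use the *power* of a block $b$,

$$P_b(\xi)=\sum_{e\in b}\langle x_e,u_e\rangle.$$

Powers add under $\oplus$, and they change sign under $\xi=(x,u)\mapsto\xi^-=(x,-u)$.

The idea is as follows. In each of $n$ cells, the hidden variables have size $1$ and the visible ones have size $\varepsilon$. The labels force each cell to consume power of order $\varepsilon^2$, so some block must carry power of order $n\varepsilon^2$ along the chain. A slow block can carry power of order $1$, and any block with a hidden variable can carry power of order $\varepsilon$. This gives $\varepsilon=n^{-1/2}$ and $\varepsilon=n^{-1}$, respectively.

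**Lemma 3.** *Let $(\pi_b)$ be real numbers, indexed by the blocks, with zero sum. For some $\ell$ there is $\eta\in\mathcal W^\ell$ with $P_b(\eta)=\pi_b$ for all blocks $b$ and $\eta_a\ne0$ for all variables $a$.*

**Proof.** The attainable power vectors form a linear space, because we may concatenate and may multiply $u$ by any real number. Let $(\lambda_b)$ be orthogonal to this space, and regard $\lambda$ as a function on $E$. Then $\sum_e\lambda_ex_eu_e=0$ on $V\times V^\perp$, so $\operatorname{diag}(\lambda)$ preserves $V$.

Every polynomial in $\operatorname{diag}(\lambda)$ then preserves $V$, so the level sets of $\lambda$ are separators. They are also unions of blocks, so $\lambda$ is constant. Hence $\pi$ is attainable.

Finally, append $(\phi',0)\oplus(0,\psi')$, where $\phi'\in V$ and $\psi'\in V^\perp$ have no zero entries. Such vectors exist by nondegeneracy. □

For $y\neq0$, write $y^\dagger=y/\|y\|^2$.

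**Lemma 4.** *Let $\Lambda\ge1$, and let all vectors lie in $\mathbb R^\ell$.*

*(i) Suppose $P=\langle x,u\rangle>0$, and $(\delta x,\delta u)=(x,u)$ satisfies the label inequalities of a monotone block with constant $\Lambda$. Then some strongly monotone matrix $Q$ with $Qx=u$ has all the labels of that block with constant $\Lambda(\Lambda+1)$.*

*(ii) Suppose $x_e,u_f\ne0$, $\|x_f\|\le\Lambda\|x_e\|$, $\|u_e\|\le\Lambda\|u_f\|$ and $\langle x_e,u_e\rangle+\langle x_f,u_f\rangle=0$. Then some matrix $L$ with $\|L\|\le3\Lambda$ satisfies $x_f=Lx_e$ and $u_e=-L^\top u_f$.*

**Proof.** (i) Without label (sub), let $Q$ be $\|u\|/\|x\|$ times the rotation that takes the direction of $x$ to that of $u$ and fixes $\{x,u\}^\perp$. Then $\|Qy\|=\|u\|\|y\|/\|x\|$ and

$$\langle Qy,y\rangle\ge\frac P{\|x\|^2}\|y\|^2=\frac P{\|u\|^2}\|Qy\|^2.$$

This gives all the required labels.

With label (sub), only (sm) and (co) need checking. Take the BFGS matrix

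$$Q=\frac{uu^\top}P+I-\frac{xx^\top}{\|x\|^2}.$$

It is positive definite and $Qx=u$. Under (co), $\|Q\|\le\Lambda+1$. It is the identity on $\{x,u\}^\perp$, and its determinant is $P/\|x\|^2$. So under both (co) and (sm), its least eigenvalue is at least $1/(\Lambda(\Lambda+1))$. Under (sm) alone, exchange $x$ and $u$ and invert.

(ii) Take $L=x_f(x_e^\dagger)^\top-u_f^\dagger u_e^\top-\langle x_f,u_f\rangle\,u_f^\dagger(x_e^\dagger)^\top$. □

We call an instance a *chain* if all its spaces equal $X=X_0\oplus\dots\oplus X_n$ with $X_j=\mathbb R^\ell$, all $A_e$ are affine, and every oracle is an affine map with block tridiagonal linear part and constant term in $X_0$. We write $\xi^j$ for the part of $\xi$ in the cell $X_j$.

**Lemma 5.** *There is $\kappa_0$ such that, for every $n\ge2$, some chain with constant $\kappa_0$ has a solution $\xi$ with $\|\xi\|=1$ and the following property. For every visible $a$ and $1\le j\le n$,*

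$$\|\xi^j_a\|\gtrsim2^{-j}\ \text{ in type I},\qquad\|\xi^j_a\|\gtrsim n^{-3/2}\ \text{ in type II},\qquad\|\xi^j_a\|\gtrsim n^{-1}\ \text{ in type III}.$$

**Proof.** Choose a block $b_0$ and numbers $\varepsilon_j$ as follows.

- In type I, $b_0$ is any monotone block and $\varepsilon_j=2^{-j}$.
- In type II, $b_0$ has a hidden variable and $\varepsilon_j=\varepsilon=n^{-1}$.
- In type III, $b_0$ is slow and $\varepsilon_j=\varepsilon=n^{-1/2}$.

Let $\mu$ be the number of monotone blocks other than $b_0$. By Lemma 3, choose $\eta$ with power $1$ on each of them, power $-\mu$ on $b_0$, and power $0$ on the remaining linear blocks.

In each of the three cases below, we define $\xi^j\in\mathcal W^\ell$ so that, for $1\le j\le n$,

$$\|\xi_a^j\|\asymp\begin{cases}\varepsilon_j,&a\text{ visible},\\1,&a\text{ hidden},\end{cases}\qquad P_b(\xi^j)=\varepsilon_j^2P_b(\eta)\ \text{ for all }b. \tag{13}$$

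For $j=0$, the same will hold with some number in $(0,1]$ in place of $\varepsilon_j$, and possibly with the signs of the powers reversed.

This is enough to construct every block other than $b_0$. The visible set is closed under (R1), (R3) and (R4), so (13) gives the hypotheses of Lemma 4 with $\Lambda\lesssim1$. This applies to monotone blocks in each cell $j\ge1$ and to linear blocks in every cell. For a monotone block on $X_0$, use the map $y\mapsto y+u_e^0-x_e^0$. The direct sums over the cells have the required labels, and their oracles are block diagonal.

It remains to define $\xi$ and the operator of $b_0$.

*Case 1: $b_0=(e,f)$ is linear.* Put

$$\xi^0=\zeta\oplus\sqrt n\,\varepsilon\eta^-,\qquad\xi^j=\zeta\oplus\varepsilon\eta\quad(j\ge1).$$

Let $s_j=\sum_{i\le j}P_{b_0}(\xi^i)=(n-j)\mu\varepsilon^2$ for $0\le j\le n$, and let $s_{-1}=0$.

In type III, both inputs are hidden and $n\varepsilon^2=1$. In type II, one input is hidden by (R4), and $n\varepsilon^2=\varepsilon$. In both types,

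$$s_j\lesssim\|x_e^i\|\,\|u_f^{i'}\|\quad\text{for all }i,i',j. \tag{14}$$

Let $G$ have the subdiagonal blocks $G_{j+1,j}=-s_j(u_f^{j+1})^\dagger((x_e^j)^\dagger)^\top$ and no other nonzero blocks. Then $\|G\|\lesssim1$. Put $\tilde x_f=x_f-Gx_e$ and $\tilde u_e=u_e+G^\top u_f$, that is,

$$\tilde x_f^j=x_f^j+s_{j-1}(u_f^j)^\dagger,\qquad\tilde u_e^j=u_e^j-s_j(x_e^j)^\dagger.$$

By (13) and (14), $\|\tilde x_f^j\|\lesssim\|x_e^j\|$ and $\|\tilde u_e^j\|\lesssim\|u_f^j\|$. Moreover,

$$\langle x_e^j,\tilde u_e^j\rangle+\langle\tilde x_f^j,u_f^j\rangle=P_{b_0}(\xi^j)-s_j+s_{j-1}=0.$$

Apply Lemma 4(ii) in each cell and add $G$ to the resulting block diagonal matrix. This gives $L_{b_0}$.

*Case 2: $b_0=\{e\}$ is explicit and slow, and its output is visible.* Suppose that the input is $x_e$. For input $u_e$, exchange the roles of $x$ and $u$ and construct $A_e^{-1}$ instead. By (R1) and (R3), the only possible labels are (lip) and (co), so it suffices to make $A_e$ cocoercive.

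Normalize $\phi_e=1$, and put

$$\tau=\sqrt{\mu+1},\qquad t_j=\tau(2-j/n),\qquad\xi^j=t_j\zeta\oplus\varepsilon\eta.$$

Let $\iota_j$ be the first coordinate vector of $X_j$, so that $\langle x_e,\iota_j\rangle=t_j$. Define

$$G=\sum_{j=0}^n\iota_j\iota_j^\top-\sum_{j=1}^n\iota_j\iota_{j-1}^\top.$$

On the span of the $\iota_j$, this is the identity minus a nonexpansive map, and it vanishes on the orthogonal complement. Hence $G$ is $\frac12$-cocoercive.

For $j\ge1$, the vector $\tilde u=u_e-Gx_e$ satisfies $\tilde u^j=u_e^j+\tau\varepsilon^2\iota_j$. Therefore

$$\|\tilde u^j\|\lesssim\varepsilon,\qquad\langle x_e^j,\tilde u^j\rangle=(\tau t_j-\mu)\varepsilon^2\ge\varepsilon^2.$$

Lemma 4(i) gives uniformly cocoercive matrices with $Q_jx_e^j=\tilde u^j$. Let $A_e$ be $G+\operatorname{diag}(I,Q_1,\dots,Q_n)$ plus the constant in $X_0$ that makes $A_ex_e=u_e$. This operator is invertible and uniformly cocoercive. It is the only oracle of the block, and it is block bidiagonal.

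*Case 3: $b_0=\{e\}$ is any other monotone block.* We choose $(\phi',\psi')\in\mathcal W$ with $\phi'_e\psi'_e=1$ and define $\rho^j\in\mathcal W$ as follows.

- In type III, both variables of $e$ are hidden. Take $\phi'$ and $\psi'$ proportional to $\phi$ and $\psi$, and put $\rho^j=(\phi',(\mu+1)(n-j)\varepsilon^2\psi')$.
- In type II, suppose that $x_e$ is hidden, the other situation being symmetric. Take $\phi'=\phi$, obtain $\psi'$ from nondegeneracy, and use the same formula. Here $(n-j)\varepsilon^2\le\varepsilon$.
- In type I, obtain both vectors from nondegeneracy and put $\rho^j=2^{-j}\sqrt{(\mu+1)/3}\,(\phi',\psi')$.

In each type, the visible entries of $\rho^j$ are $O(\varepsilon_j)$, its hidden entries are $O(1)$, and

$$P_{b_0}(\rho^{j-1})-P_{b_0}(\rho^j)=(\mu+1)\varepsilon_j^2,\qquad P_{b_0}(\rho^n)\ge0. \tag{15}$$

Hence $\xi^j=\zeta\oplus\varepsilon_j\eta\oplus(\rho^j)^-\oplus\rho^j$ satisfies (13).

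For the block $b_0$ only, regroup the coordinates by moving the last coordinate of $X_{j-1}$ into $X_j$, for $j=1,\dots,n$. This gives a decomposition of $X$ with $X_0'\subseteq X_0$ and $X_j'\subseteq X_{j-1}\oplus X_j$.

On $X'_j$ with $j\ge1$, the size estimates in (13) persist. By (15), the power of $b_0$ there is at least $(\mu+1)\varepsilon_j^2-\mu\varepsilon_j^2=\varepsilon_j^2$. Apply Lemma 4(i) on these spaces and use a translation on $X_0'$. The resulting operator, its inverse and all its resolvents are block diagonal for $(X_j')$, hence block tridiagonal for $(X_j)$.

Finally, $\|\xi\|\lesssim\sqrt n$ in types II and III. In type I, $\zeta=0$ and $\|\xi\|\lesssim1$. Divide $\xi$ and all constant terms by $\|\xi\|$. □

The next lemma hides a chain from randomized algorithms. Conditioning a Haar matrix on adaptive queries is a known device; see, for example, [25].

**Lemma 6.** *If a chain with constant $\kappa$ has a solution $\xi$ with $\|\xi\|\le1$, then every visible $a$ satisfies*

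$$\mathcal E_N(a)^2\ge\sum_{j>2N}\|\xi_a^j\|^2.$$

**Proof.** We may assume $n>2N$. Let $O_0,\dots,O_{n-1}$ be independent Haar orthogonal $d\times d$ matrices. Fix a unit vector $v_0$, and put $U_0=I$, $U_{j+1}=O_jU_j$ and $v_j=U_jv_0$.

On $X\otimes\mathbb R^d$, place the chain on $X\otimes v_0$ and $d-1$ copies of its linear part on the orthogonal complement. Then conjugate by $\bigoplus_jI_\ell\otimes U_j$. This random instance has constant $\kappa$ and the solution $\bigoplus_j\xi^j\otimes v_j$.

The constant terms of its oracles are deterministic. Their linear parts have blocks $\Omega_{ij}\otimes U_iU_j^\top$, with deterministic $\Omega_{ij}$ and $|i-j|\le1$. So $N$ calls can be simulated in $2N$ rounds. In each round, either every $O_j$ or every $O_j^\top$ is applied to $\ell$ vectors chosen before the round.

Let $\mathcal F_t$ be generated by the random seed and the first $t$ rounds. These rounds reveal the restriction of $O_j$ to a subspace $Y_j^t$ of dimension at most $r=2N\ell$. Given $\mathcal F_t$, the $O_j$ are independent, and each is uniform among the orthogonal matrices with the revealed restriction. This follows by induction on $t$ from the invariance of Haar measure.

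Let $\delta_t$ be the supremum of $\mathbb E\langle v_j,y\rangle^2$ over $j>t$ and over $\mathcal F_t$-measurable $y$ with $\|y\|\le1$. Then $\delta_0=1/d$. We claim that

$$\delta_t\le r\delta_{t-1}+\frac1{d-r}\qquad(1\le t\le2N). \tag{16}$$

Let $t\le j<n$. Before each round, orthonormalize the queries against the known domain or the known range of $O_j$, as appropriate. This gives an orthonormal basis of $Y_j^t$, padded with zeros to $r$ vectors. Each member has the form $y$ or $O_j^\top y$, where $y$ is $\mathcal F_{t-1}$-measurable. Since $\langle v_j,O_j^\top y\rangle=\langle v_{j+1},y\rangle$, the projector $\Pi$ onto $Y_j^t$ satisfies

$$\mathbb E\|\Pi v_j\|^2\le r\delta_{t-1}.$$

The vector $v_j$ depends only on $O_0,\dots,O_{j-1}$. Given $\mathcal F_t$ and $v_j$, the vector $O_j(v_j-\Pi v_j)$ is therefore uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $d-r$. Writing $v_{j+1}=O_j\Pi v_j+O_j(v_j-\Pi v_j)$ proves (16). Hence $\delta_{2N}\to0$ as $d\to\infty$, uniformly over algorithms.

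Let $j>2N$ and $\xi_a^j\ne0$. Contract the $j$th part of the answer with $\xi_a^j/\|\xi_a^j\|$ to obtain an $\mathcal F_{2N}$-measurable vector $y\in\mathbb R^d$. The squared error in this cell is at least

$$\big\|y-\|\xi_a^j\|v_j\big\|^2\ge\|\xi_a^j\|^2\big(1-\langle v_j,y/\|y\|\rangle^2\big),$$

where $0/0=0$. Its expectation is at least $(1-\delta_{2N})\|\xi_a^j\|^2$. The worst instance is at least as bad as the average, so summing over $j$ and letting $d\to\infty$ proves the lemma. □

**Proof of Theorem 1.** Theorem 2 gives the upper bounds. Lemmas 5 and 6 with $n=4N$ show that $\mathcal E_N(a)^2$ is at least a constant times $4^{-2N}$, $Nn^{-3}$ and $Nn^{-2}$ in types I, II and III, respectively. □

### 3.3. Applications to Parallel Sums

We now classify Problem 1. Here the *rate* means the order of $\mathcal E_N(x)$ for large $\kappa$. A linear operator is *absent* if it is replaced by the identity and its block is removed.

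**Corollary 1.** *In (1), let $C$ be explicit, strongly monotone and cocoercive. Let $A,B_i,D_i$ be implicit, with labels generated by any choice of (sm), (co) and (sub). The operators $L_i$ may be present or absent.*

*(i) If all $K_i,M_i$ are present, the rate is $N^{-1}$ when every $B_i$ and every $D_i$ has label (co). Otherwise it is $N^{-1/2}$.*

*(ii) Let the $K_i$ be absent and the $M_i$ present. The rate is linear if every $B_i$ has label (sm) and every $D_i$ has label (co). It is $N^{-1/2}$ if, for some $i$, both of these labels are missing. Otherwise it is $N^{-1}$.*

*(iii) Let $A,B,D$ have no label other than (sub). The rate is $N^{-1}$ for $0\in(B\square D)x+Cx$, and it is $N^{-1/2}$ for $0\in Ax+(B\square D)x+Cx$.*

**Proof.** The system (2) is

$$0\in Ax+\sum_iL_i^*v_i+Cx,\qquad L_ix=z_i+y_i,\qquad v_i=K_i^*p_i=M_i^*q_i,$$

$$p_i\in B_iK_iz_i,\qquad q_i\in D_iM_iy_i.$$

The variables $x$, $Cx$ and $L_ix$ are visible, so $A$, $C$ and $L_i$ are never slow.

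(i) No rule reaches $z_i$ or $y_i$. The variable $p_i$ is visible exactly when $B_i$ has label (co), and likewise for $q_i$ and $D_i$. If $p_i$ or $q_i$ is hidden, then $K_i$ or $M_i$ is slow. Otherwise no block is slow.

(ii) Now $z_i$ and $y_i$ are visible exactly when $B_i$ has label (sm), and then $M_iy_i$ is visible too. The variable $q_i$ is visible exactly when $D_i$ has label (co), and then $v_i$ is visible too. If either label is present, none of $B_i,M_i,D_i$ is slow. If both are missing, $M_i$ is slow. All variables are visible exactly when both labels are present for every $i$.

(iii) In both inclusions, $z$ and $y$ are hidden. In the first, $v=-Cx$ is visible. In the second, $v$ is hidden, so $B$ is slow. □

**Corollary 2.** *Let $A,B_i,D_i$ have the single label (sub). Then the lower bounds of order $N^{-1/2}$ in Corollary 1 remain valid with $C=\mathrm{Id}$.*

**Proof.** Give $C$ the label (sub) and take the chain of Lemma 5. Neither $A$ nor $C$ is the block $b_0$, so both are block diagonal. Move $C-\kappa_0^{-1}\mathrm{Id}$ into $A$, and multiply all monotone operators by $\kappa_0$. We obtain a chain with $C=\mathrm{Id}$, the same $x$, and a solution of norm $O(1)$, which we normalize. The construction in Lemma 6 preserves $C=\mathrm{Id}$. □

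**Remark 1.** *The problems in Corollary 2 are convex programs in $(x,y_1,\dots,y_m)$ that are strongly convex in $x$. They have the saddle point form studied in [21], and each oracle call of that form costs a bounded number of ours. Hence the term of order $1/N$ in the squared error bound of [21] cannot be removed uniformly over that class.*

## 4. Image Denoising Problems

The two models tested in [5], which originate in [26,27], have the forms

$$(\mathrm{IC})\qquad\min_x\ \tfrac12\|x-b\|^2+f(x)+\big((g\circ\mathcal D_1)\,\square\,(l\circ\mathcal D_2)\big)(x),$$

$$(\mathrm{MIC})\qquad\min_x\ \tfrac12\|x-b\|^2+f(x)+\big(g\,\square\,(l\circ M)\big)(\mathcal D_1x).$$

Here $f$ encodes a constraint, and $\mathcal D_1,\mathcal D_2,M$ are difference operators. Second-order total generalized variation [28] also has the form MIC.

Table 1 lists the rates that Corollary 1 gives for these two forms when $f,g,l$ are accessed through their proximity operators. "Smooth" means that the gradient is Lipschitzian.

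**Table 1.** Optimal dimension-free rates for the error in $x$.

| Assumption | Form IC | Form MIC |
|---|---|---|
| none | $N^{-1/2}$ | $N^{-1/2}$ |
| $g$ smooth | $N^{-1/2}$ | $N^{-1/2}$ |
| $l$ smooth | $N^{-1/2}$ | $N^{-1}$ |
| $g$ strongly convex | $N^{-1/2}$ | $N^{-1}$ |
| $g$ and $l$ smooth | $N^{-1}$ | $N^{-1}$ |
| $g$ strongly convex, $l$ smooth | $N^{-1/2}$ | linear |

Thus smoothing the second-order term alone accelerates the form MIC but not the form IC. In the last row, the two forms lie at opposite ends of the classification.

The upper bounds apply to the concrete imaging models. The lower bounds concern all problems of the given form, with the operators treated as black boxes. They do not exclude faster methods that exploit a particular grid or norm.

## 5. Conclusions

For connected nondegenerate structures with a sufficiently large bound on the moduli, the optimal dimension-free rate for a visible variable is linear, $N^{-1}$ or $N^{-1/2}$. Hidden variables are the only obstruction to linear convergence, and slow blocks are the only obstruction to acceleration. A rescaled and restarted forward–backward–half-forward scheme attains each rate, and randomization does not improve the order. We have not determined the optimal dependence of the constants on $\kappa$ or on the size of the structure.
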